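# Global Convergence Analysis of Stop-Gradient Training Algorithms for Looped Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a looped neural network, trained on input–output pairs with no gradient passed between iterations, learns every target that some update rule of bounded norm approaches at a geometric rate in the training loss. This training method is known as recycling, or as Jacobian-free backpropagation when the loop is run to a fixed point. Its update is not the gradient of the risk, and its inputs are produced by the network being trained. Earlier analyses of Jacobian-free backpropagation keep the update aligned with the true gradient, and conclude descent or stationarity. We bound the population risk, with polynomial width, sample size and running time, and with no contraction or conditioning assumption on the trained network. The proof treats the loop like an on-policy temporal-difference method. We then find the exact threshold for how fast the loss weights may grow with depth. We also show that, for contraction factors above $1/\sqrt2$, the exact gradient can be trapped where the truncated gradient converges. Finally, recycling learns in polynomial time a class for which every kernel method needs exponentially many samples.

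## 1 Introduction

Many successful neural networks compute an answer by repeatedly revising it. A single block receives the input together with the current answer and returns a new answer. Differentiating through this loop is expensive, so the previous answer is often treated as a constant. AlphaFold draws a random number of cycles and differentiates only the last [15]. RAFT detaches its flow estimate between iterations and supervises the iterations with geometrically increasing weights [31]. Tiny recursive models detach their state between supervision steps [14]. For equilibrium networks [2], the same device is called Jacobian-free backpropagation (JFB) [7].

Three obstacles stand in the way of proving that such training learns the target: (1) the risk of an iterated map is non-convex, even when the map is linear in its parameters, (2) the omitted part of the gradient can exceed the retained part, so the update may point uphill, and (3) the block is trained on its own outputs, whose distribution changes with every update.

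We give a global guarantee under one structural hypothesis, which concerns the target and not the training trajectory. Some rule of bounded norm, the *teacher*, must reduce the excess loss of every candidate answer by a factor $\rho<1$, up to an additive error. The learner never sees the teacher or its iterates. It nevertheless matches the teacher's worst-case guarantee after $H$ iterations, up to a term of order $T^{-1/2}/(1-\rho)$, where $T$ is the number of samples.

The result also bears on how the iterations should be supervised. Geometric loss weights $\lambda^{H-k}$ succeed when $\rho\le\lambda<1$. They can fail for every $\lambda<\rho$, which includes supervising only the last iteration.

### 1.1 Literature Review: Training of Looped Networks

**Truncated gradients.** Fung et al. [7] prove that JFB gives a descent direction if the block is a $\gamma$-contraction and the Gram matrix of its parameter Jacobian has condition number at most $1/\gamma$. They report that their experiments did not need this condition to be enforced. Geng et al. [11] give a related condition, and Bolte, Pauwels and Vaiter [3] show that the bias is small for rapidly convergent iterations. Gelphman et al. [10] prove that stochastic JFB approaches stationary points of a control objective, under uniform contraction, conditioning and variance assumptions. They name non-contractive and averaged operators as an open direction.

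These works allow more general objectives than ours. For convex losses on the recycled answer, we remove their assumptions on the trained block and replace stationarity by a bound on the risk. Stop-gradient flows for a different task, learning flow maps, are studied in function space in [28].

**Exact gradients and expressivity.** Over-parametrised equilibrium networks fit a finite training set under exact gradients [8, 23]. The learning guarantees for looped transformers surveyed in [21] concern restricted linear-attention models, as in [9]. Layerwise training of *untied* networks is analysed in [6, 12, 17]. There the earlier layers are frozen, so obstacle (3) is absent. Liu et al. [24] prove that simple update rules can represent complicated fixed-point maps. We prove a counterpart for learning: the sample size depends on the norm and rate of the update rule, and not on the norm of its fixed-point map.

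**Learning from self-generated inputs.** Applying a no-regret learner to inputs generated by its own iterates is the idea of DAgger [26]. It was used for iterative inference and filtering in [27, 30]. Those guarantees compare the learner with the best rule on the data that it generated, and our Proposition 4.1 is a finite-width statement of this type. We bound that benchmark by $\rho$ times the learner's own error, which closes the estimate. An older relative is the passivity analysis of pseudo-linear regression for linear systems [20, 25]. Local minima of the exact output-error criterion are also known in that setting [29].

### 1.2 Our Mathematical Approach

Our starting point is the proof of critic convergence by Lam, Sirignano and Wang [19]. Their critic follows a non-gradient flow, preconditioned by a neural tangent kernel $A$, under a changing sampling distribution. They measure its error in the $A^{-1}$ norm, which cancels the kernel. They then absorb the bootstrapped term by Young's inequality, because an on-policy state and its successor have the same law.

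Informally, both steps apply to a loop. Let $F$ be the block, $h$ the target and $F_*$ a $\gamma$-contraction towards $h$. Put $e=z-h$ and $e'=F(z)-h$, where $z$ is an answer visited by the loop. For the square loss at infinite width,

$$
\frac{d}{dt}\,\frac12\|F-F_*\|_{A^{-1}}^2=-\mathbb E\langle e',\,e'-(F_*(z)-h)\rangle\le-\frac12\,\mathbb E|e'|^2+\frac{\gamma^2}{2}\,\mathbb E|e|^2 .
$$

Since $F(z)$ is the next answer visited, $e$ and $e'$ have nearly the same law. The contraction factor of the *teacher* thus takes the place of the discount factor, and the derivative of $F$ in $z$ never appears.

Our state space is continuous, so the kernel has no bounded inverse. The proof uses the squared distance in parameter space instead, as in [4, 13]. Applying the same inequality with the initial network as comparator bounds the parameters, so they need no projection.

### 1.3 Organisation of the analysis

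The algorithms are defined in Section 2 and the results are stated in Section 3. Section 4 derives the basic inequality, and Section 5 proves the theorems. Two estimates on wide networks are proved in the appendices.

## 2 Stop-Gradient Algorithms

Throughout, $|\cdot|$ is the Euclidean norm, all maps are measurable, and $0^0=1$.

### 2.1 The Prediction Problem

Let $(x,y)$ be a random input–label pair with an arbitrary distribution. Let $Z\subset\mathbb R^m$ be a compact set of candidate answers.

**Definition 2.1 (Excess loss).** For a loss $\ell(z;x,y)\ge0$ and $z\in\mathbb R^m$, set

$$
L(z,x)=\mathbb E[\ell(z;x,y)\mid x]-\min_{z'\in Z}\mathbb E[\ell(z';x,y)\mid x].
$$

**Assumption 2.2 (Loss).**

- The loss is convex in $z\in\mathbb R^m$ and is at most $1$ on $Z$.
- Each subgradient $g$ at $z$ satisfies $|g|^2\le1+2\ell(z;x,y)$.
- There is a known map $\Pi:\mathbb R^m\to Z$ with $L(\Pi z,x)\le L(z,x)$.

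It follows that $\sqrt{1+2\ell}$ is $1$-Lipschitz, so $L(\cdot,x)$ is finite and continuous. Also $L\ge0$ everywhere and $L\le1$ on $Z$. Subgradients on $Z$ have norm at most $\sqrt3$, so

$$
L(z,x)\le L(z',x)+\sqrt3\,|z-z'|\qquad(z,z'\in Z).\tag{2.1}
$$

**Remark 2.3.** The main example is the *square loss* $\ell=\frac12|z-y|^2$, with $Z$ convex of diameter at most $1$, $y\in Z$, and $\Pi$ the Euclidean projection. Then $L=\frac12|z-h(x)|^2$, where $h(x)=\mathbb E[y\mid x]$, so labels may be noisy. Another example is $\ell=\|z-y\|_\infty$ with $y=h(x)\in Z=[0,1]^m$ and coordinatewise clipping. It covers sup-norm contractions such as Bellman operators.

### 2.2 Networks and Teachers

Fix an embedding $u(z,x)\in\mathbb R^d$ with $|u|\le1$ and a base map $b(z,x)\in Z$. The choice $b(z,x)=z$ gives a residual block. The *network block* is

$$
F_\theta(z,x)=b(z,x)+Q_\theta(u(z,x))-Q_{\theta_0}(u(z,x)),\qquad Q_\theta(u)=\frac1{\sqrt N}\sum_{i=1}^NC^i\sigma(W^i\cdot u).
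$$

Here $\theta=(C^i,W^i)_{i\le N}$, with $C^i\in\mathbb R^m$ and $W^i\in\mathbb R^d$, and both layers are trained. Subtracting the initial output is standard [5], and is unnecessary if $C_0^i=0$.

**Assumption 2.4 (Network).** The activation is $C^2$ with $|\sigma|,|\sigma'|,|\sigma''|\le1$. The initialisation is independent of the data, the $W_0^i$ are i.i.d. with law $\nu$, and $|C_0^i|\le1$.

**Definition 2.5 (Teacher).** A teacher of size $(R,R_1)$, with $R>0$, is a map

$$
F_*(z,x)=b(z,x)+\int v(w)\,\sigma(w\cdot u(z,x))\,\nu(dw),
$$

where $v$ takes values in $\mathbb R^m$, $\int|v|^2d\nu\le R^2$ and $\int|v|^2(1+|w|^2)\,d\nu\le R_1^2$.

We also allow the *linear block* $F_\theta=b+\Phi(z,x)\theta$, with $\|\Phi\|_{\rm op}\le1$ and $\theta_0=0$. Its teachers are the maps $F_{\theta_*}$ with $|\theta_*|\le R$. For this block, all formulas below are read with $N=\infty$.

**Assumption 2.6 (Improving teacher).** There are a teacher $F_*$, a number $\rho\in[0,1)$ and a function $\beta\ge0$ such that

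$$
L(F_*(z,x),x)\le\rho\,L(z,x)+\beta(x)\qquad\text{for all }z\in Z\text{ and all }x.
$$

We write $\bar\beta=\mathbb E\beta(x)$. For the square loss, a $\gamma$-contraction with fixed point $h(x)$ satisfies the assumption with $\rho=\gamma^2$ and $\beta=0$. The function $\beta$ allows for misspecification.

### 2.3 Online Training Algorithm

Starting from a given $z_0(x)\in Z$, the looped network computes

$$
z_k^\theta(x)=\Pi F_\theta(z_{k-1}^\theta(x),x),\qquad k\ge1.
$$

**Algorithm 1 (Stop-gradient training).** For $t=0,\dots,T-1$:

1. Draw a fresh sample $(x_t,y_t)$ and write $\ell_t=\ell(\cdot\,;x_t,y_t)$.
2. Form a probability measure $\mu_t$ on $Z$ from the current network, the input $x_t$ and independent randomness.
3. With $g_t(z)$ a subgradient of $\ell_t$ at $F_{\theta_t}(z,x_t)$, set

$$
\theta_{t+1}=\theta_t-\alpha\int\nabla_\theta F_{\theta_t}(z,x_t)^\top g_t(z)\,\mu_t(dz).\tag{2.2}
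$$

The derivative in (2.2) holds $z$ fixed. Given a probability vector $(p_1,\dots,p_H)$, we consider three choices of $\mu_t$.

- **Deep supervision:** $\mu_t$ gives mass $p_k$ to $z_{k-1}^{\theta_t}(x_t)$.
- **Recycling:** draw $k\sim p$, and let $\mu_t$ be the point mass at $z_{k-1}^{\theta_t}(x_t)$.
- **JFB:** $\mu_t$ is the point mass at the output $\hat z_t\in Z$ of any solver for $z=\Pi F_{\theta_t}(z,x_t)$.

## 3 Main Result

**Assumption 3.1 (Learning rate and width).** We have $0<\alpha\le1/20$ and $7\alpha T\le\sqrt N$.

Define

$$
\varepsilon=\frac{R^2}{2\alpha T}+35\alpha+\frac{42\alpha T+2R^2+20R_1}{\sqrt N}.\tag{3.1}
$$

If $T\ge7R^2$, $\alpha=R/(8\sqrt T)$ and $N\ge T^2$, then Assumption 3.1 holds and

$$
\varepsilon\le\frac{15R}{\sqrt T}+\frac{20R_1}{T}.\tag{3.2}
$$

The risk at depth $k$ is $\mathcal R_k(\theta)=\mathbb E_xL(z_k^\theta(x),x)$. We write $\bar{\mathcal R}_k=T^{-1}\sum_{t<T}\mathbb E\,\mathcal R_k(\theta_t)$ for the expected risk of a uniformly chosen training iterate.

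**Theorem 3.2 (Recycling and deep supervision).** *Let Assumptions 2.2, 2.4, 2.6 and 3.1 hold. For either method, every $H$ and every $p$, with $p_{H+1}=0$,*

$$
\sum_{k=1}^H(p_k-\rho p_{k+1})\,\bar{\mathcal R}_k\le\rho p_1\bar{\mathcal R}_0+\bar\beta+\varepsilon.\tag{3.3}
$$

- *If $p_k=\lambda^{H-k}/S$, where $\rho\le\lambda<1$ and $S=\sum_{j=0}^{H-1}\lambda^j$, then*

$$
\bar{\mathcal R}_H\le\lambda^H\bar{\mathcal R}_0+S(\bar\beta+\varepsilon).\tag{3.4}
$$

- *If $p$ is uniform, then*

$$
\frac1H\sum_{k=1}^H\bar{\mathcal R}_k\le\frac{\rho/H+\bar\beta+\varepsilon}{1-\rho}.
$$

Take $\lambda=\rho$. Iterating Assumption 2.6 gives the teacher itself the guarantee $\rho^H\bar{\mathcal R}_0+S\bar\beta$, so learning costs only the additional $S\varepsilon$. The quantity $\varepsilon$ depends neither on the depth nor on the smallest eigenvalue of a kernel.

**Corollary 3.3.** *Let Assumptions 2.2 and 2.4 hold, and let $\delta\in(0,1)$.*

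1. *If Assumption 2.6 holds with $\beta=0$, then $\bar{\mathcal R}_H\le\delta$ for $\lambda=\rho$, $\alpha=R/(8\sqrt T)$, $N\ge T^2$ and*

$$
H=\Big\lceil\frac{\log(2/\delta)}{1-\rho}\Big\rceil,\qquad T=\Big\lceil\frac{3600R^2}{(1-\rho)^2\delta^2}+\frac{80R_1}{(1-\rho)\delta}\Big\rceil .
$$

2. *Suppose only that some teacher is continuous in $z$ and satisfies $L(F_*(z,x),x)\le L(z,x)$ on $Z$, strictly whenever $L(z,x)>0$. Then $\bar{\mathcal R}_H\le\delta$ for suitable $\lambda,H,T,\alpha,N$.*

Training uses $O(THN(m+d))$ operations, apart from evaluations of $b,u,\Pi$ and the loss subgradient, so the first part gives polynomial time. For the square loss, the second part covers averaged operators with unique fixed point $h(x)$. It also covers contraction factors $\gamma(x)<1$ with no uniform bound.

**Theorem 3.4 (Jacobian-free backpropagation).** *Under the assumptions of Theorem 3.2, JFB with any solver satisfies*

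$$
\frac1T\sum_{t<T}\mathbb E\,L(\hat z_t,x_t)\le\frac{\bar\beta+\varepsilon+\sqrt3\,\mathrm{res}}{1-\rho},\qquad \mathrm{res}=\frac1T\sum_{t<T}\mathbb E\,|\hat z_t-\Pi F_{\theta_t}(\hat z_t,x_t)|.
$$

The left side is a population risk, because $x_t$ is independent of $\theta_t$. The block may have several fixed points, and the solver may return any of them. We make no claim about the cost of finding one. Theorem 3.2 needs no solver.

The condition $\lambda\ge\rho$ in (3.4) cannot be weakened.

**Theorem 3.5 (Sharp threshold for the loss weights).** *Let $\gamma\in(0,1)$ and $0\le\lambda<\gamma^2$. There are constants $c_0,\alpha_0>0$ and a noiseless square-loss problem with a one-parameter linear block such that:*

- *a teacher with $R=1$ is a $\gamma$-contraction whose fixed point is the target;*
- *for every $H$ there is an initial answer $z_0$ for which deep supervision, with $p_k\propto\lambda^{H-k}$ and any $\alpha\le\alpha_0$, has $\mathcal R_k(\theta_t)\ge c_0$ for all $t\ge0$ and $k\ge1$.*

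We next compare JFB with exact differentiation. Consider the square loss and a linear block defined for all $z\in\mathbb R^m$. Call the problem *$\gamma$-regular* on a convex set $\Theta$ if the following two conditions hold.

- For each $\theta\in\Theta$, the map $F_\theta(\cdot,x)$ is a $C^1$ $\gamma$-contraction with fixed point $z^\theta(x)\in Z$.
- We have $h=z^{\theta_*}$ for some $\theta_*\in\Theta$.

Write $\mathcal R(\theta)=\frac12\mathbb E|z^\theta(x)-h(x)|^2$.

**Theorem 3.6 (The exact gradient can fail where JFB succeeds).**

1. *If $\gamma<1/\sqrt2$, then in every $\gamma$-regular problem each local minimiser of $\mathcal R$ on $\Theta$ has zero risk.*
2. *If $1/\sqrt2<\gamma<1$, there is a $\gamma$-regular problem in which $\theta_0$ is a non-degenerate interior local minimiser with positive risk. From the same $\theta_0$, JFB with exact fixed points and any $\alpha\in(0,1]$ converges geometrically to $\theta_*$.*

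In the second case JFB climbs out of the local minimum. No argument based on descent directions can therefore give Theorem 3.4.

Finally, the loop is more powerful than a kernel method, although its block is trained in the kernel regime. For $n$ divisible by $4$ and $a,x\in\{\pm1\}^n$, let

$$
h_a(x)=\frac1{1+n(a\cdot x)^2}.
$$

Take $x$ uniform and $y=h_a(x)$, with $a$ unknown. The label is a single number and contains no intermediate steps.

**Theorem 3.7 (Separation from kernel methods).**

1. *For $\delta\in(0,1/2)$, recycling with a sigmoid network block attains expected squared error at most $\delta$ for every $a$, with $H=O(n^3\log(1/\delta))$, $T=O(n^6/\delta^2)$ and $N=T^2$.*
2. *Suppose that a learner's output lies in a possibly random linear space of functions that is independent of $a$ and has dimension at most $2^n/\sqrt{8n}$. Then its expected squared error is at least $n^{-3/2}/6$ for some $a$.*

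The second part applies to the span of the kernel functions centred at the training inputs. For large $n$, error $n^{-2}$ thus takes polynomial time with recycling and exponentially many samples with any fixed kernel.

**Remark 3.8.**

- Intermediate depths are controlled as well. If $\lambda>\rho$ and $S(\bar\beta+\varepsilon)\le\lambda^H$, then (3.3) gives $\bar{\mathcal R}_k\le2\lambda^k/(1-\rho/\lambda)$ for every $k\le H$.
- The teacher must make progress in the supervised loss. The systems in [14, 15, 31] also carry latent states, and we do not prove that they learn to use them. Some restriction of this kind is needed. For $s\in\{0,1\}^n$, the rule $z^1\leftarrow x_1^{s_1}/(2\sqrt n)$, $z^j\leftarrow(1-1/n)x_j^{s_j}z^{j-1}$ is a contraction. The last coordinate of its fixed point is a rescaled parity, which is hard to learn by statistical queries [18].

## 4 Derivation of the On-Policy Inequality

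The following bound holds for every way of choosing $\mu_t$ in Algorithm 1.

**Proposition 4.1.** *Under Assumptions 2.2, 2.4 and 3.1, every teacher of size $(R,R_1)$ satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\int\big[L(F_{\theta_t}(z,x_t),x_t)-L(F_*(z,x_t),x_t)\big]\,\mu_t(dz)\le\varepsilon .
$$

We first compute how the distance to a comparator evolves. We apply the result to the initial network, and then to an approximation of the teacher.

### 4.1 Evolution of the Distance to a Comparator

Call $\bar\theta$ *admissible* if its hidden weights are the $W_0^i$.

**Lemma 4.2 (Linearisation).** *Let $\bar\theta$ be admissible, $r=|\theta-\theta_0|\le\sqrt N$ and $\bar r=|\bar\theta-\theta_0|$. At every $(z,x)$,*

$$
\|\nabla_\theta F_\theta\|_{\rm op}^2\le5,\qquad \big|\nabla_\theta F_\theta\,(\theta-\bar\theta)-(F_\theta-F_{\bar\theta})\big|\le\frac{r^2+r\bar r}{\sqrt N}.
$$

*Proof.* See Appendix A. ∎

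**Lemma 4.3 (Approximation).** *There is an admissible $\bar\theta$, depending on the initialisation, such that*

$$
\mathbb E|\bar\theta-\theta_0|^2\le R^2,\qquad \mathbb E\sup_{z,x}|F_{\bar\theta}-F_*|\le\frac{5R_1}{\sqrt N}.
$$

*Proof.* See Appendix B. ∎

For a linear block, every parameter is admissible and both lemmas hold with zero error, taking $\bar\theta=\theta_*$ in the second.

Put $r_t=|\theta_t-\theta_0|$ and $G_t^2=\int|g_t|^2d\mu_t$. Let $\bar\theta$ be admissible, and let $F$ be any map with $\sup|F_{\bar\theta}-F|\le e$. Suppose $r_t\le\sqrt N$. Lemma 4.2 and convexity give, at each $(z,x_t)$,

$$
\langle g_t,\nabla_\theta F_{\theta_t}(\theta_t-\bar\theta)\rangle\ge\ell_t(F_{\theta_t})-\ell_t(F)-|g_t|\Big(\frac{r_t^2+r_t\bar r}{\sqrt N}+e\Big).
$$

Expanding the square in (2.2) and using Jensen's inequality, we obtain

$$
\begin{aligned}
|\theta_{t+1}-\bar\theta|^2\le{}&|\theta_t-\bar\theta|^2-2\alpha\int[\ell_t(F_{\theta_t})-\ell_t(F)]\,d\mu_t\\
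&+2\alpha G_t\Big(\frac{r_t^2+r_t\bar r}{\sqrt N}+e\Big)+5\alpha^2G_t^2 .
\end{aligned}\tag{4.1}
$$

This inequality holds along every sample path.

### 4.2 A-priori Bounds

**Lemma 4.4.** *Along every sample path, for $0\le t\le T$,*

$$
r_t^2+\frac\alpha2\sum_{s<t}G_s^2\le7\alpha t.
$$

*Proof.* The claim holds at $t=0$. If it holds at some $t<T$, then $r_t^2\le\sqrt N$ by Assumption 3.1. Apply (4.1) with $\bar\theta=\theta_0$, $F=b$ and $e=\bar r=0$. By Assumption 2.2, $\ell_t(b)\le1$ and $2\int\ell_t(F_{\theta_t})\,d\mu_t\ge G_t^2-1$. Hence

$$
r_{t+1}^2\le r_t^2+\alpha\big(3-G_t^2+2G_t+5\alpha G_t^2\big)\le r_t^2+\alpha\big(7-G_t^2/2\big),
$$

where we used $2G_t\le4+G_t^2/4$ and $5\alpha\le1/4$. This completes the induction. ∎

### 4.3 Proof of Proposition 4.1

Take $\bar\theta$ from Lemma 4.3, $F=F_*$ and $e=\sup|F_{\bar\theta}-F_*|$. Lemma 4.4 gives

$$
\frac1T\sum_{t<T}G_t^2\le14,\qquad\frac1T\sum_{t<T}G_t\le4,\qquad r_t^2+r_t\bar r\le\frac{21\alpha T+\bar r^2}{2}.
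$$

Sum (4.1) over $t$ and divide by $2\alpha T$:

$$
\frac1T\sum_{t<T}\int[\ell_t(F_{\theta_t})-\ell_t(F_*)]\,d\mu_t\le\frac{\bar r^2}{2\alpha T}+35\alpha+\frac{42\alpha T+2\bar r^2}{\sqrt N}+4e.
$$

By Lemma 4.3, the expectation of the right side is at most $\varepsilon$.

The losses on the left are bounded, since $|F_{\theta_t}-b|\le\sqrt5\,r_t$ and $|F_*-b|\le R$. Given $x_t$, the label $y_t$ is independent of $(\theta_0,\theta_t,\mu_t)$. Under the expectation we may therefore replace the difference of losses by the difference of excess losses. ∎

## 5 Analysis of the Looped Network

### 5.1 Risk Bounds (Proofs of Theorems 3.2 and 3.4)

*Proof of Theorem 3.2.* Write $z_k=z_k^{\theta_t}(x_t)$. Assumptions 2.2 and 2.6 give

$$
L(F_{\theta_t}(z_{k-1},x_t),x_t)-L(F_*(z_{k-1},x_t),x_t)\ge L(z_k,x_t)-\rho L(z_{k-1},x_t)-\beta(x_t).
$$

Insert this in Proposition 4.1. The input $x_t$ is independent of the current network, and in recycling the depth is drawn independently of both. For either method,

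$$
\sum_{k=1}^Hp_k\big(\bar{\mathcal R}_k-\rho\bar{\mathcal R}_{k-1}\big)\le\bar\beta+\varepsilon.
$$

Shifting the index gives (3.3). This shift takes the place of stationarity in [19].

For geometric weights, $p_k-\rho p_{k+1}=(\lambda-\rho)p_{k+1}\ge0$ when $k<H$. Discard these terms, and use $p_H=1/S$ and $\rho p_1\le\lambda^H/S$, to obtain (3.4). For uniform weights, each coefficient on the left of (3.3) is at least $(1-\rho)/H$, and $\bar{\mathcal R}_0\le1$. ∎

*Proof of Corollary 3.3.* In the first part, $\rho^H\le\delta/2$, and (3.2) gives $\varepsilon\le(1-\rho)\delta/2$. Apply (3.4).

In the second part, Assumption 2.6 holds for every $\rho<1$ with $\beta_\rho(x)=\max_{z\in Z}[L(F_*(z,x),x)-\rho L(z,x)]_+$. We have

$$
\frac{\beta_\rho(x)}{1-\rho}=\max_{z\in Z}\Big[L(z,x)-\frac{L(z,x)-L(F_*(z,x),x)}{1-\rho}\Big]_+\le1.
$$

The functions inside the maximum are continuous and decrease pointwise to zero as $\rho\uparrow1$. Dini's theorem and dominated convergence give $\bar\beta_\rho/(1-\rho)\to0$. Choose $\rho$ so that this ratio is at most $\delta/2$. Then use the parameters of the first part with $\delta/2$ in place of $\delta$. ∎

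*Proof of Theorem 3.4.* By (2.1) and the property of $\Pi$,

$$
L(F_{\theta_t}(\hat z_t,x_t),x_t)\ge L(\hat z_t,x_t)-\sqrt3\,|\hat z_t-\Pi F_{\theta_t}(\hat z_t,x_t)|.
$$

Also $L(F_*(\hat z_t,x_t),x_t)\le\rho L(\hat z_t,x_t)+\beta(x_t)$. Substitute both in Proposition 4.1 and rearrange. ∎

### 5.2 The Threshold for the Weights (Proof of Theorem 3.5)

We construct a periodic loop that shrinks faster than the teacher on all but one step of each period. Steep weights undervalue the remaining step, and training then moves away from the teacher.

**The construction.** Choose $q\in(\sqrt\lambda,\gamma)$, put $\kappa=q(\gamma-q)/2$, and fix an integer $K>1+2/\kappa$. Let $a_j=q^{j-1}/2$ for $1\le j\le K$. Choose a Lipschitz map $f:[0,\frac12]\to[0,\frac12]$ that is constant near each $a_j$, with

$$
f(a_j)=a_{j+1}\quad(j<K),\qquad f(a_K)=a_1.
$$

There is a single input, $Z=[0,\frac12]^2$ and $y=0$. For $z=(z^1,z^2)$ and a constant $c\in(0,\frac12]$, set

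$$
b(z)=(f(z^1),c),\qquad F_*(z)=(\gamma z^1,0),\qquad\Phi=F_*-b.
$$

Then $|\Phi|\le1$ and $\theta_*=1$. The update is $\theta_{t+1}=\theta_t+\alpha D(\theta_t)$, where $D(\theta)=\sum_kp_k\,d_\theta(z_{k-1}^1)$ is evaluated along the loop with parameter $\theta$, and

$$
d_\theta(s)=(f(s)-\gamma s)\big((1-\theta)f(s)+\theta\gamma s\big)+(1-\theta)c^2 .
$$

At $\theta=c=0$, this expression equals $-2\kappa a_j^2$ at $s=a_j$ for $j<K$, and is at most $a_1^2$ at $s=a_K$. By continuity we can fix $c>0$ and $\alpha_0\in(0,1/20]$ with the following property. Whenever $0\le\theta\le\alpha_0$ and $|s-a_j|\le\alpha_0$, we have $f(s)=f(a_j)$ and

$$
d_\theta(s)\le-\kappa a_j^2\quad(j<K),\qquad d_\theta(s)\le2a_1^2\quad(j=K).\tag{5.1}
$$

For such $\theta$ and $s$, the next first coordinate $(1-\theta)f(s)+\theta\gamma s$ lies in $[0,\frac12]$ and within $\alpha_0$ of $f(a_j)$. The loop therefore follows the cycle. None of these constants depends on $H$.

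**The sign of the update.** Start at $z_0=(a_j,0)$, where $j+H\equiv0\pmod K$, so that $z_H^1$ is near $a_K$. Let $0\le\theta\le\alpha_0$. Group the indices $k=H,H-1,\dots,1$ into consecutive blocks of length $K$. In a complete block, the points $z_{k-1}^1$ are near $a_{K-1},\dots,a_1,a_K$, in that order. By (5.1), the block contributes at most a non-negative multiple of

$$
-\kappa\,\Sigma+2\lambda^{K-1}a_1^2,\qquad\Sigma=\sum_{j=1}^{K-1}\lambda^{K-1-j}a_j^2 .
$$

Since $\lambda\le q^2<1$, each term of $\Sigma$ is at least $\lambda^{K-1}a_1^2$. The displayed quantity is thus at most $-(\kappa-2/(K-1))\Sigma<0$. An incomplete block contains only non-positive terms. Hence $D\le0$ on $[0,\alpha_0]$.

**The trap.** For $\theta\le0$, with $\Phi$ and $b$ evaluated along the loop,

$$
\theta+\alpha D(\theta)=\Big(1-\alpha\sum_kp_k|\Phi|^2\Big)\theta-\alpha\sum_kp_k\langle\Phi,b\rangle\le\alpha.
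$$

Thus $\theta_t\le\alpha_0$ for all $t$, by induction. For $k\ge1$, the second coordinate of $z_k$ is $\min\{(1-\theta_t)c,\frac12\}\ge c/2$. The theorem follows with $c_0=c^2/8$. ∎

### 5.3 Comparison with the Exact Gradient (Proof of Theorem 3.6)

**Part 1.** Fix $x$ and $\theta\in\Theta$. For $s\in(0,1]$, let $\theta(s)=\theta_*+s(\theta-\theta_*)$, $z=z^{\theta(s)}(x)$ and $e=z-h(x)$. Let $J$ be the derivative of $F_{\theta(s)}$ at $z$, and put $\Delta=F_{\theta_*}(z,x)-h(x)$. Then $\|J\|_{\rm op}\le\gamma$ and $|\Delta|\le\gamma|e|$.

Linearity in the parameter gives $s(F_\theta-F_{\theta_*})(z,x)=e-\Delta$. By implicit differentiation,

$$
s\frac d{ds}\frac{|e|^2}2=\langle\xi,e-\Delta\rangle,\qquad\xi=(I-J^\top)^{-1}e.
$$

Perturbing a non-zero vector by at most $\gamma$ times its length turns it through an angle of at most $\arcsin\gamma$. Apply this to $e=\xi-J^\top\xi$ and to $e-\Delta$. When $e\ne0$, the angle between $\xi$ and $e-\Delta$ is therefore at most $2\arcsin\gamma$, whose cosine is $1-2\gamma^2>0$. Also $|\xi|\ge|e|/(1+\gamma)$ and $|e-\Delta|\ge(1-\gamma)|e|$. Consequently

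$$
s\frac d{ds}|e|^2\ge2\kappa|e|^2,\qquad\kappa=\frac{(1-2\gamma^2)(1-\gamma)}{1+\gamma}>0.
$$

Integrating and averaging over $x$ gives $\mathcal R(\theta(s))\le s^{2\kappa}\mathcal R(\theta)$. A point with positive risk is therefore not a local minimiser.

**Part 2.** There is a single input, $y=0$, and $Z$ is the ball of radius $\frac12$ about the origin in $\mathbb C\times\mathbb R$. Put $\psi=\arcsin\gamma$ and $E(s)=1-4\gamma^2s(1-s)$. Fix $s_1\in(1/(2\gamma^2),1)$ and set $c=\sqrt{2\gamma^2s_1-1}/E(s_1)$. Choose $\eta>0$ so small that $z^\circ=\eta(\cos\psi,c)$ has norm at most $(1-\gamma)/2$.

For $s\in[0,1]$ and a positive integer $j$, define

$$
F^{(s)}(\zeta,\chi)=\big(M(s)\zeta,\ \varphi(\chi)\big)+sz^\circ,
$$

where

$$
M(s)=1-\cos\psi\,\big((1-s)e^{i\psi}+se^{-i\psi}\big),\qquad\varphi(\chi)=\frac{\gamma(1-\cos\omega\chi)}{\omega},\qquad\omega=\frac{2\pi j}{s_1\eta c}.
$$

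We have $|M(0)|=|M(1)|=\gamma$ and $|\varphi'|\le\gamma$. Each $F^{(s)}$ is thus a smooth $\gamma$-contraction, and it maps $Z$ into itself. Set $F_\theta=F^{(s_1-\theta)}$. This is a linear block with $b=F^{(s_1)}$ and $\Phi=F^{(0)}-F^{(1)}$, and $|\Phi|\le1$ on $Z$. It is $\gamma$-regular on $[s_1-1,s_1]$, with $\theta_*=s_1$.

Let $(\zeta(s),\chi(s))$ be the fixed point. Since $|(1-s)e^{i\psi}+se^{-i\psi}|^2=E(s)$,

$$
|\zeta(s)|^2=\frac{\eta^2s^2}{E(s)},\qquad\frac d{ds}\frac{|\zeta(s)|^2}2=\frac{\eta^2s(1-2\gamma^2s)}{E(s)^2}.
$$

At $s_1$ this derivative is $-\eta^2c^2s_1$. At the point $s_1\eta c$ we have $\varphi=\varphi'=0$ and $\varphi''=\gamma\omega$. The equation $\chi=\varphi(\chi)+s\eta c$ then gives

$$
\chi(s_1)=s_1\eta c,\qquad\chi'(s_1)=\eta c,\qquad\chi''(s_1)=\gamma\omega\eta^2c^2 .
$$

Thus $\chi^2/2$ has first derivative $\eta^2c^2s_1$ and second derivative $\eta^2c^2(1+2\pi j\gamma)$ at $s_1$. The first derivative of the risk vanishes there. As $\zeta$ does not depend on $j$, the second derivative is positive for large $j$. Hence $\theta_0=0$ is a non-degenerate local minimiser with positive risk.

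For JFB, let $z$ be the fixed point of $F^{(s)}$, with $s\in(0,1]$. Since $-s\Phi(z)=z-F^{(0)}(z)$, the update is

$$
s\ \longmapsto\ s-\frac\alpha s\,\langle z-F^{(0)}(z),z\rangle .
$$

The inner product lies between $(1-\gamma)|z|^2$ and $2|z|^2$. From $|z-sz^\circ|\le\gamma|z|$ we get $s|z^\circ|/2\le|z|\le s/2$. Each step therefore multiplies $s$ by a factor in $[1-\alpha/2,\ 1-\alpha(1-\gamma)|z^\circ|^2/4]$, which proves geometric convergence. ∎

### 5.4 Separation from Kernel Methods (Proof of Theorem 3.7)

**Part 1.** The teacher is a relaxation step for a reciprocal, as in the example of [24]. Use the square loss on $Z=[0,1]$, the logistic sigmoid, the standard Gaussian $\nu$ on $\mathbb R^{n+2}$, and

$$
b(z,x)=z,\qquad u(z,x)=(z,\ x/\sqrt n,\ 1)/\sqrt3 .
$$

Then $2/3\le|u|^2\le1$. Let the subscripts $z$, $1$ and $a$ denote the components of a vector along the first coordinate, the last coordinate and the unit vector $(0,a/\sqrt n,0)$. Thus $u_z=z/\sqrt3$, $u_1=1/\sqrt3$ and $u_a=a\cdot x/(\sqrt3\,n)$. Define

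$$
v(w)=\frac{3\sqrt3}{1+n^3}\Big[(w_1^2-1)w_z+n^3(w_a^2-1)w_z-(w_1^3-3w_1)\Big].
$$

The three terms are orthogonal Hermite polynomials, so $\int v^2d\nu=27(8+2n^6)/(1+n^3)^2\le54$. As $v$ is a cubic with bounded coefficients in three coordinates, we may take $R_1=O(\sqrt n)$.

Put $\tau(r)=-\mathbb E\sigma'''(r\xi)$, with $\xi$ standard normal. Three Gaussian integrations by parts give

$$
\begin{aligned}
\int v(w)\sigma(w\cdot u)\,d\nu&=-\tau(|u|)\,\frac{3\sqrt3\,(u_1^2u_z+n^3u_a^2u_z-u_1^3)}{1+n^3}\\
&=-\tau(|u|)\,\frac{(1+n(a\cdot x)^2)z-1}{1+n^3}.
\end{aligned}
$$

We have $\tau(r)=-r^{-1}\mathbb E[\xi\sigma''(r\xi)]>0$, since $\sigma''(t)$ has the opposite sign to $t$. By continuity and $|\sigma'''|\le1$, there is an absolute constant $\tau_0>0$ with $\tau_0\le\tau\le1$ on $[\sqrt{2/3},1]$. Therefore

$$
F_*(z,x)-h_a(x)=\Big(1-\tau(|u|)\frac{1+n(a\cdot x)^2}{1+n^3}\Big)\big(z-h_a(x)\big),
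$$

and the first factor lies in $[0,\rho]$ for $\rho=1-\tau_0/(1+n^3)$. Assumption 2.6 holds with this $\rho$ and $\beta=0$. Apply Corollary 3.3 with accuracy $\delta/2$. No parameter of the algorithm depends on $a$.

**Part 2.** We use the standard dimension argument [1, 16]. Norms are taken in $L^2$ of the uniform measure, and $\chi_S(x)=\prod_{i\in S}x_i$. Write $h$ for the target with $a=(1,\dots,1)$, and $I$ for the indicator of $\sum_ix_i=0$. Since $n$ is even, $|h-I|\le1/(4n)$.

For $|S|=n/2$, the number $2^n\hat I(S)$ is the coefficient of $t^{n/2}$ in $(1-t)^{n/2}(1+t)^{n/2}$, which is $\pm\binom{n/2}{n/4}$. There are $B=\binom n{n/2}$ such sets. The inequality $\binom{2k}k\ge4^k/(2\sqrt k)$ gives

$$
B\ge\frac{2^n}{\sqrt{2n}},\qquad\sum_{|S|=n/2}\hat I(S)^2\ge\frac{n^{-3/2}}{\sqrt2}.
$$

By the triangle inequality,

$$
\Gamma:=\sum_{|S|=n/2}\hat h(S)^2\ge\big(2^{-1/4}-\tfrac14\big)^2n^{-3/2}\ge\frac{n^{-3/2}}3 .
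$$

All $B$ terms of $\Gamma$ are equal by symmetry, and $\hat h_a(S)=\chi_S(a)\hat h(S)$.

Condition on the learner's space $V$, and let $P$ be the orthogonal projection onto $V^\perp$. Averaging over uniform $a$ removes the cross terms, so

$$
\mathbb E_a\|Ph_a\|^2=\sum_S\hat h(S)^2\|P\chi_S\|^2\ge\frac\Gamma B\,(B-\dim V)\ge\frac\Gamma2 .
$$

The middle step is Bessel's inequality, and the last uses $\dim V\le B/2$. Averaging over $V$ completes the proof. ∎

## 6 Conclusion

Stop-gradient training of a looped network succeeds whenever its block can represent a rule that improves every candidate answer. The trained block need not be contractive, and its update need not approximate the gradient. The argument is the one behind the on-policy critic of [19]: distance to a comparator cancels the kernel, and sampling along the network's own trajectory absorbs the feedback term. The loss weights obey a sharp threshold, and omitting the Jacobian can succeed where exact differentiation fails.

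The guarantees concern a uniformly chosen training iterate and, for recycling, depths up to the training depth. The two counterexamples use linear blocks. Convergence of the last training iterate, extrapolation to greater depth, and conditions under which an unsupervised latent state can be learned remain open.

## Appendix A. Linearisation of the Network

*Proof of Lemma 4.2.* For a unit vector $g\in\mathbb R^m$,

$$
|\nabla_\theta Q_\theta^\top g|^2\le\frac1N\sum_i\big(1+|C^i|^2\big)\le1+\big(1+r/\sqrt N\big)^2\le5 .
$$

Put $\delta^i=W^i-W_0^i$, $A_i=\sigma'(W^i\cdot u)\,\delta^i\cdot u$ and $B_i=\sigma(W^i\cdot u)-\sigma(W_0^i\cdot u)$. Then $|A_i|,|B_i|\le|\delta^i|$ and $|A_i-B_i|\le|\delta^i|^2/2$. The terms $(C^i-\bar C^i)\sigma(W^i\cdot u)$ cancel in the remainder, which equals

$$
\frac1{\sqrt N}\sum_i\big(C^iA_i-\bar C^iB_i\big)=\frac1{\sqrt N}\sum_i\Big[C_0^i(A_i-B_i)+(C^i-C_0^i)A_i-(\bar C^i-C_0^i)B_i\Big].
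$$

By Cauchy–Schwarz, its norm is at most $N^{-1/2}\big(|\delta|^2/2+|C-C_0||\delta|+\bar r|\delta|\big)$. Since $r^2=|C-C_0|^2+|\delta|^2$, this is at most $(r^2+r\bar r)/\sqrt N$. ∎

## Appendix B. Uniform Approximation of the Teacher

We use two results from [22, Lemma 6.3 and Theorem 4.12]. Let $\epsilon_i$ be independent uniform signs.

- **Symmetrisation.** For i.i.d. $W_i$ and a class of integrable functions $f$,

$$
\Big\|\sup_f\Big|\sum_i(f(W_i)-\mathbb Ef)\Big|\Big\|_{L^2}\le2\Big\|\sup_f\Big|\sum_i\epsilon_if(W_i)\Big|\Big\|_{L^2}.
$$

- **Contraction.** For a bounded set $\mathcal T\subset\mathbb R^N$ and $1$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$,

$$
\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_i\phi_i(t_i)\Big|\Big\|_{L^2}\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_it_i\Big|\Big\|_{L^2}.
$$

*Proof of Lemma 4.3.* Set $\bar C^i=C_0^i+v(W_0^i)/\sqrt N$. Then $\mathbb E|\bar\theta-\theta_0|^2=\int|v|^2d\nu\le R^2$, and

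$$
F_{\bar\theta}-b=\frac1N\sum_iv(W_0^i)\,\sigma(W_0^i\cdot u).
$$

Let $e_j$ be the supremum over $|u|\le1$ of the deviation of the $j$th coordinate of this average from its mean. Symmetrise, and split $\sigma=\sigma(0)+(\sigma-\sigma(0))$. Conditionally on the weights, apply contraction to the second part with

$$
t_i=v_{ij}\,W_0^i\cdot u,\qquad\phi_i(t)=v_{ij}\big(\sigma(t/v_{ij})-\sigma(0)\big),\qquad v_{ij}=v_j(W_0^i),
$$

where $\phi_i=0$ if $v_{ij}=0$. This gives

$$
\|e_j\|_{L^2}\le\frac2{\sqrt N}\Big[\Big(\int v_j^2\,d\nu\Big)^{1/2}+2\Big(\int v_j^2|w|^2d\nu\Big)^{1/2}\Big]\le\frac{2\sqrt5}{\sqrt N}\Big(\int v_j^2(1+|w|^2)\,d\nu\Big)^{1/2}.
$$

Summing the squares over $j$ yields $\mathbb E\sup|F_{\bar\theta}-F_*|\le2\sqrt5\,R_1/\sqrt N\le5R_1/\sqrt N$. ∎
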